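# A computational barrier in the estimation of a quadratic functional from a deconvolution problem

Claude

*Autonomous unpublished manuscript*

**Abstract** A periodic function $f$, convolved with a known kernel, is observed in Gaussian white noise. We ask when the minimax rate for $\|f\|_2^2$ over a Besov ball $B^s_{p,\infty}(M)$, with $1\le p<\infty$ and $s>(1/p-1/2)_+$, can be reached at polynomial computational cost. We consider kernels whose Fourier coefficients have moduli between multiples of $|l|^{-\delta}$ and $|l|^{-\delta'}$, where $1/2<\delta'\le\delta$. Assuming the planted clique conjecture for polynomial-size circuits, we prove that some such kernel forces a polynomial loss, for infinitely many sample sizes, if and only if $1<p<2$, $\delta'<\delta$ and $s<\delta+1/(2p)$. In the classical dense zone, we construct small perturbations of ordinary smooth kernels for which both the minimax exponent and, under the conjecture, the best computable exponent are determined exactly. For these kernels, thresholding remains near minimax for $f$ itself.

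**Keywords** Deconvolution · Quadratic functionals · Besov balls · Minimax rates · Planted clique

## 1 Motivation

The data consist of the process $\{Y(t);\ t\in[0,1]\}$ given by

$$dY(t)=(f\star g)(t)\,dt+n^{-1/2}dW(t). \tag{1}$$

Here $W$ is a standard Brownian motion, $\star$ is periodic convolution, and $f,g$ are real, one-periodic and square integrable. The kernel $g$ is known, and the target is $\|f\|_2^2$.

Without convolution, this problem goes back to Bickel and Ritov (1988) and Donoho and Nussbaum (1990). Sparse classes were treated by Laurent and Massart (2000), Cai and Low (2005, 2006) and Collier et al. (2017). For inverse problems over ellipsoids, see Butucea (2007), Butucea and Méziani (2011), Kroll (2018) and Schluttenhofer and Johannes (2020). Ingster et al. (2012) study detection over sparse bodies defined in the singular basis.

For model (1), Chesneau (2011) studies thresholding over $B^s_{p,\infty}(M)$ with $p\ge2$, when the Fourier coefficients $g_l$ decay like an exact power or an exact exponential. He asks how to reach $p<2$, and whether one procedure can serve kernels of both types. These questions lead to a more basic one: once both restrictions are relaxed, does a computable optimal estimator exist at all?

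We answer it for the classes of kernels defined by

$$c(1+|l|)^{-\delta}\le|g_l|\le C(1+|l|)^{-\delta'},\qquad 1/2<\delta'\le\delta. \tag{2}$$

Two different exponents are needed, for instance, to cover boxcar blurs of badly approximable width (Johnstone and Raimondo 2004). Let $1\le p<\infty$ and $s>(1/p-1/2)_+$. The decisive condition is

$$1<p<2,\qquad \delta'<\delta,\qquad s<\delta+\frac1{2p}. \tag{H}$$

If (H) fails, every kernel in the class admits an estimator of polynomial cost that is minimax up to a factor $n^{o(1)}$. If (H) holds, and planted cliques are hard for polynomial-size circuits, then for some kernel in the class every such estimator loses a power of $n$, for infinitely many $n$. When $s>(2\delta+1)(1/p-1/2)$, the loss occurs for all large $n$.

Barriers based on planted cliques are familiar in problems with a built-in combinatorial structure. See Berthet and Rigollet (2013), Ma and Wu (2015) and Brennan and Bresler (2020). Here the parameter is a function of one variable in a classical convex set, and $\delta-\delta'$ may be arbitrarily small.

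The mechanism is as follows. We enlarge an ordinary smooth kernel on a set of frequencies of density zero. These frequencies provide compressed sensing measurements along two subgroups of a grid, which play the roles of rows and columns. The part of a sparse signal that escapes both sets of measurements must concentrate on submatrices. Searching through the submatrices improves the rate, but a fast estimator with the same improvement would detect planted cliques.

Section 2 describes the frames and the Besov balls. Section 3 introduces the kernels and the model of computation. The estimators appear in Sect. 4 and the results in Sect. 5. Section 6 discusses their scope, and Sect. 7 contains the proofs.

## 2 Frames and Besov balls

### 2.1 Frames

As in the construction of Meyer wavelets, fix smooth even functions $\chi_0,\chi:\mathbb R\to[0,1]$ such that:

- $\chi_0(u)=0$ for $|u|\ge2$;
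- $\chi(u)=0$ unless $3/4<|u|<2$, and $\chi(u)=1$ for $1\le|u|\le3/2$;
- $\sum_{j\ge0}\chi_j^2=1$, where $\chi_j(u)=\chi(2^{-j}u)$ for $j\ge1$.

Put $K_j(t)=\sum_l\chi_j(l)e^{2\pi ilt}$ and $\Delta_jf=K_j\star f$. Then $\|K_j\|_p\le C2^{j(1-1/p)}$ and $\|K_j\|_2\asymp2^{j/2}$. For any integer $N_j\in[2^{j+2},2^{j+3}]$, define

$$\theta_j(x)=N_j^{-1/2}\Delta_jf(x/N_j),\qquad x\in\mathbb Z_{N_j}.$$

The frequencies of $\Delta_jf$ are distinct modulo $N_j$, so

$$\|f\|_2^2=\sum_{j\ge0}\|\theta_j\|_2^2.$$

Thus the $\theta_j(x)$ are the coefficients of $f$ in a tight frame. We use a frame because it lets us choose the divisors of $N_j$.

### 2.2 Besov balls

Throughout, $1\le p<\infty$, $M>0$ and

$$s_*=s-(1/p-1/2)_+>0.$$

We set $B^s_{p,\infty}(M)=\{f:\sup_j2^{js}\|\Delta_jf\|_p\le M\}$. This is equivalent to the wavelet definition, up to a change of radius (Meyer 1992). For $p\le2$, the Marcinkiewicz–Zygmund sampling inequality (Zygmund 2002, Chap. X) gives

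$$\|\theta_j\|_2\le\|\theta_j\|_p\le R_j:=C_02^{-js_*}$$

on the ball, for a suitable constant $C_0$. We write

$$\gamma=2/p-1,\qquad L=\log n,\qquad J=\lceil(\log_2n)/(2s_*)\rceil.$$

Note that $2-p=p\gamma$. For every $p$, the levels $j>J$ contribute $O(1/n)$ to $\|f\|_2^2$. The maximal risk and the minimax risk are

$$\mathcal R_n(\widetilde Q_n)=\sup_{f\in B^s_{p,\infty}(M)}\mathbb E\big(\widetilde Q_n-\|f\|_2^2\big)^2,\qquad \mathcal R_n^*=\inf_{\widetilde Q_n}\mathcal R_n(\widetilde Q_n).$$

Randomized estimators are allowed. By Jensen's inequality, this does not change $\mathcal R_n^*$.

## 3 Preliminary study

### 3.1 Assumptions on $g$; ordinary smooth and comb kernels

Let $\mathcal G(\delta',\delta)$ be the set of kernels satisfying (2) for some $c,C>0$. The ordinary smooth kernels form $\mathcal G(\delta,\delta)$.

To construct our perturbations, fix $1<p<2$, so that $0<\gamma<1$. The next lemma is Theorem 3.1 of Haviv and Regev (2015), applied to the Fourier matrix with a fixed multiplicative accuracy and additive accuracy $m^{\gamma/2-1}$.

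**Lemma 1** *For every large $m$, there is a multiset $\mathcal Q\subset\mathbb Z_m$ of size at most $Cm^{1-\gamma/2}\log^3m$ such that the matrix*

$$\Gamma_m(u,u')=|\mathcal Q|^{-1}\sum_{l\in\mathcal Q}\cos\big(2\pi l(u-u')/m\big)$$

*satisfies, for all $z\in\mathbb R^m$,*

$$\big|\langle z,\Gamma_mz\rangle-\|z\|_2^2\big|\le\tfrac14\|z\|_2^2+m^{\gamma/2-1}\|z\|_1^2. \tag{3}$$

Fix such multisets and let $\Lambda_m=\mathcal Q\cup(-\mathcal Q)$. The matrix $\Gamma_m$ is circulant and positive semidefinite. Its diagonal entries equal one, and its Fourier multiplier is supported on $\Lambda_m$.

Fix $0<\eta<1/6$ and a large integer $j_0$. For $j\ge j_0$, put $d_j=\lceil2^{3\eta j}\rceil$ and choose

$$N_j=d_j(d_j+1)H_j,\qquad H_j\in\mathbb N.$$

Then $H_j\asymp2^{j(1-6\eta)}$. Define

$$\begin{aligned}
\mathcal B_j&=\{l:\chi_j(l)\ne0\}\cap\{l:\ l\bmod d_j\in\Lambda_{d_j}\ \text{ or }\ l\bmod(d_j+1)\in\Lambda_{d_j+1}\},\\
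\mathcal U_j&=\{l:2^j\le|l|\le\tfrac32\,2^j\}\setminus\mathcal B_j.
\end{aligned}$$

The set $\mathcal B=\bigcup_{j\ge j_0}\mathcal B_j$ is symmetric and has density zero. On $\mathcal U_j$, every $\chi_{j'}$ with $j'\ne j$ vanishes. In particular, $\mathcal U_j\cap\mathcal B=\emptyset$.

*Assumption $(A_\eta)$: comb kernels.* We have $\delta-\eta>1/2$, and

$$|g_l|\asymp(1+|l|)^{-\delta}\quad(l\notin\mathcal B),\qquad |g_l|\asymp(1+|l|)^{-\delta+\eta}\quad(l\in\mathcal B).$$

Such a kernel does not depend on $n$. If $\delta-\eta>1$, it can be taken to be a positive continuous probability density: set $g_0=1$ and multiply the other coefficients by a small constant.

### 3.2 Feasible estimators

An estimator is *feasible* if, for some constant $A$ and each $n\ge2$, it is computed by a randomized Boolean circuit of size at most $n^A$. The inputs of the circuit are at most $n^A$ integrals $\int u_i\,dY$, with $\|u_i\|_2=1$, each truncated to $n^A$ binary digits on either side of the point.

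The circuit and the $u_i$ may depend arbitrarily on $g,s,p,M,n$, so preprocessing is free. Every polynomial-time algorithm based on empirical Fourier or wavelet coefficients of polynomially bounded frequency is feasible. Rounding has a negligible effect on the feasible estimators constructed below, and we omit it there.

Our hardness assumption is a circuit version of Hypothesis 1 of Ma and Wu (2015).

*Assumption (PC).* Fix $0<\beta<1/2$. Consider testing the random graph $G(D,1/2)$ against the same graph with a clique planted on $\lfloor D^{1/2-\beta}\rfloor$ uniformly chosen vertices. For every sequence of randomized circuits of size $D^{O(1)}$, the sum of the two error probabilities has a positive lower limit as $D\to\infty$.

### 3.3 Preliminary to the estimation of $\|f\|_2^2$

Suppose that $|g_l|\ge c(1+|l|)^{-\delta}$. With $y_l=\int_0^1e^{-2\pi ilt}dY(t)$, set

$$Z_j(x)=N_j^{-1/2}\sum_l\chi_j(l)\,y_l\,g_l^{-1}e^{2\pi ilx/N_j}=\theta_j(x)+\zeta_j(x).$$

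The real Gaussian vector $\zeta_j$ is centered and stationary. Its covariance $\Sigma_j$ has eigenvalue $\chi_j(l)^2/(n|g_l|^2)$ at frequency $l$. Enlarging $C_0$ if necessary, we have

$$2\Sigma_j\le\sigma_j^2I,\qquad \sigma_j=C_0n^{-1/2}2^{j\delta}.$$

We also need the geometry of the grid when $j\ge j_0$. Drop the index $j$.

- The *columns* are the cosets of $(N/d)\mathbb Z_N$.
- The *rows* are the cosets of $(N/(d+1))\mathbb Z_N$.
- The *blocks* are the cosets of the sum of these two subgroups.

Since $d$ and $d+1$ are coprime, there are $H$ blocks, and each is an array with $d$ rows and $d+1$ columns.

Let $\Gamma$ apply $\Gamma_d$ to every column, and let $\Gamma'$ apply $\Gamma_{d+1}$ to every row. The character $e^{2\pi ilx/N}$ has frequency $l\bmod d$ along a column. Hence $\Gamma$ is a Fourier multiplier on $\mathbb Z_N$ supported on $\{l:l\bmod d\in\Lambda_d\}$. The analogous statement holds for $\Gamma'$.

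## 4 Estimators

In this section $1<p<2$, and $\kappa$ is a large constant. All our rules come from one statistic, which is the model selection estimator of Laurent and Massart (2000) recentered at a pilot vector.

Partition $\mathbb Z_{N_j}$ into cells. In each cell, specify some nonempty *candidate* subsets $A$, with integer weights $w(A)\ge1$, and put

$$\operatorname{pen}(A)=\sqrt{|A|w(A)}+w(A).$$

A *model* is a union, possibly empty, of at most one candidate from each cell. Extend $w$ and $\operatorname{pen}$ additively to models. For an observation $Z$ whose coordinates have variance $v$, and a pilot $\widetilde\theta$, define

$$T=\|\widetilde\theta\|_2^2+2\langle\widetilde\theta,Z-\widetilde\theta\rangle+\max_{A\text{ model}}\Big\{\sum_{x\in A}\big((Z(x)-\widetilde\theta(x))^2-v\big)-\kappa L\sigma_j^2\operatorname{pen}(A)\Big\}. \tag{4}$$

### 4.1 Estimator: thresholding

Take $Z=Z_j$, $\widetilde\theta=0$ and all weights equal to one.

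- The *global rule* has one cell, which is also the only candidate. It is a version of the rule of Gayraud and Tribouley (1999) and Chesneau (2011).
- The *term-by-term rule* has the singletons as cells and candidates. It thresholds individual squares, as in Cai and Low (2005).

At level $j\le J$, use zero if $R_j\le\sigma_j$. Otherwise, use the global rule if $\sigma_j^2N_j^{1/2}\le R_j^p\sigma_j^{2-p}$, and the term-by-term rule if not. Project each result onto $[0,R_j^2]$ and sum over the levels. This defines a feasible estimator $\widehat Q_n$.

### 4.2 Estimator: scanning

For $j\ge j_0$, simulate an independent copy $\zeta_j'$ of $\zeta_j$. Then $Z^\pm=Z_j\pm\zeta_j'$ are independent, with mean $\theta_j$ and covariance $2\Sigma_j$.

Put $\lambda=\kappa L^{1/2}\sigma_jd_j^{-1/12}$. In the spirit of the Dantzig selector (Candès and Tao 2007), let $\widetilde\theta$ be the vector of least Euclidean norm satisfying

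$$\|\widetilde\theta\|_p\le R_j,\qquad\|\Gamma(Z^--\widetilde\theta)\|_\infty\le\lambda,\qquad\|\Gamma'(Z^--\widetilde\theta)\|_\infty\le\lambda. \tag{5}$$

Set $\widetilde\theta=0$ if there is no such vector.

The *scan rule* is (4) with $Z=Z^+$ and the blocks as cells. The candidates are each whole block, with weight one, and each $k\times k$ submatrix of a block, with weight $k$. For scans over submatrices, see Butucea and Ingster (2013).

Define $Q_n^*$ like $\widehat Q_n$, with one change at the levels $j\ge j_0$ for which $R_j>\sigma_j$. There, use the global rule if $\sigma_j^2N_j^{1/2}\le R_j^p(d_j^{-1/12}\sigma_j)^{2-p}$, and the scan rule if not.

## 5 Results

All risk bounds below hold for $n$ large enough. For $1<p<2$ and $\eta\ge0$, put

$$\alpha_\eta=s_*+\frac{(1+\eta)\gamma}4,\qquad r(\eta)=\min\Big\{1,\ \frac{2s_*}{s_*+\delta},\ \frac{2\alpha_\eta}{\alpha_\eta+\delta+1/4}\Big\}. \tag{6}$$

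The third entry is at most the second exactly when $s_*\ge(1+\eta)\gamma\delta$. Also, $r(0)<1$ exactly when $s<\delta+1/(2p)$.

### 5.1 Results: the tractable cases

The first two theorems use standard tools and need no computational assumption.

**Theorem 1** *Let $p=1$ or $2\le p<\infty$, and let $s_*>0$. For every square integrable kernel $g$, some feasible estimator $\widetilde Q_n$ satisfies*

$$\mathcal R_n(\widetilde Q_n)\le CL^3\,\mathcal R_n^*.$$

**Theorem 2** *Let $1<p<2$, $s_*>0$ and $g\in\mathcal G(\delta',\delta)$. Then*

$$\mathcal R_n(\widehat Q_n)\le CL^4n^{-r(0)}.$$

*If $\delta'=\delta$ or $s\ge\delta+1/(2p)$, then $\mathcal R_n^*\ge n^{-r(0)-o(1)}$.*

### 5.2 Results: comb kernels

A comb kernel carries more information than an ordinary smooth one. The next theorem measures the gain and shows that, under (PC), feasible estimators obtain no power of $n$ from it.

**Theorem 3** *Let $1<p<2$, $0<\eta<1/6$ and $s_*\ge(1+\eta)\gamma\delta$. Suppose that $g$ satisfies $(A_\eta)$.*

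*(i) We have*

$$cL^{-14}n^{-r(\eta)}\le\mathcal R_n^*\le\mathcal R_n(Q_n^*)\le CL^6n^{-r(\eta)}.$$

*(ii) Under (PC), for every feasible estimator $\widetilde Q_n$ and every $\epsilon>0$,*

$$\mathcal R_n(\widetilde Q_n)\ge n^{-r(0)-\epsilon}.$$

*(iii) The minimax risk for $f$ itself, in squared $\mathbb L^2$ loss over the same ball, is at least $cn^{-2s/(2s+2\delta+1)}$. Soft thresholding of the $Z_j$ attains this bound up to a factor $CL^2$.*

By Theorem 2, the exponent in (ii) is attained. When $s<\delta+1/(2p)$, it is strictly smaller than $r(\eta)$. In particular, suppose that the assumptions of Theorem 3 and (PC) hold, and that

$$\delta+\frac1{2p}-\frac{\eta\gamma}4\le s<\delta+\frac1{2p}.$$

Then the minimax risk is parametric up to logarithms, while every feasible estimator is polynomially slower.

### 5.3 Results: the classification

**Theorem 4** *Let $1\le p<\infty$, $s_*>0$ and $1/2<\delta'\le\delta$.*

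*(i) If (H) fails, every $g\in\mathcal G(\delta',\delta)$ admits a feasible estimator with $\mathcal R_n(\widetilde Q_n)\le n^{o(1)}\mathcal R_n^*$.*

*(ii) If (H) and (PC) hold, there exist $g\in\mathcal G(\delta',\delta)$, $\epsilon>0$ and an infinite set $\mathcal N\subset\mathbb N$ such that every feasible estimator satisfies*

$$\mathcal R_n(\widetilde Q_n)\ge n^\epsilon\,\mathcal R_n^*$$

*for all large $n\in\mathcal N$. If $s_*>\gamma\delta$, one can take $\mathcal N=\mathbb N$.*

## 6 Conclusion and open questions

**Table 1** Exponents of the mean squared error

| Case | Minimax | Best feasible |
|---|---|---|
| $p=1$ or $2\le p<\infty$, any kernel | depends on $g$ | the same |
| $1<p<2$, $g\in\mathcal G(\delta,\delta)$ | $r(0)$ | $r(0)$ |
| $1<p<2$, $s\ge\delta+1/(2p)$, $g\in\mathcal G(\delta',\delta)$ | $1$ | $1$ |
| Assumptions of Theorem 3 | $r(\eta)$ | $r(0)$, under (PC) |

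For $1<p<2$ and below the parametric threshold, the equality of the two exponents in the ordinary smooth assumption is therefore essential under (PC). Any difference between them admits a kernel for which no feasible estimator is near optimal.

Some questions remain.

- Our hard kernels are constructed for the purpose. They depend on $p$ and use the random sets of Lemma 1. We do not know whether a familiar physical blur has the same property.
- When $s_*\le\gamma\delta$, we obtain the gap only along a subsequence. We also do not know the largest possible gap within $\mathcal G(\delta',\delta)$.
- Our estimators use $s,p,M$, and the logarithms are not optimized. The lower bounds apply to adaptive estimators as well, but the exact adaptive rates for comb kernels are open.

## 7 Proofs

Below, $c$ and $C$ are positive constants, independent of $f$, $j$ and $n$, that may change between occurrences. We write RMSE for root mean squared error. We use the standard two-point, mixture and hypercube lower bounds (Tsybakov 2009, Chap. 2). For example, the constant functions $M/2$ and $M/2+n^{-1/2}$ give

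$$\mathcal R_n^*\ge c/n\quad\text{for every }g. \tag{7}$$

Theorems 2–4 follow from two propositions about a single level, which are proved afterwards. In both, $1<p<2$ and $0<\eta<1/6$. For $0<t\le1$, let

$$E_j(t)=\min\{R_j^2,\sigma_jR_j\}+\min\{R_j^2,\ \sigma_j^2N_j^{1/2},\ R_j^p(t\sigma_j)^{2-p}\}.$$

**Proposition 1** *Let $j\le J$ and $f\in B^s_{p,\infty}(M)$. Suppose that $|g_l|\ge c2^{-j\delta}$ whenever $\chi_j(l)\ne0$.*

*(a) The level-$j$ term of $\widehat Q_n$ estimates $\|\theta_j\|_2^2$ with RMSE at most $CLE_j(1)+C/n$.*

*(b) If also $j\ge j_0$ and $|g_l|\ge c2^{-j(\delta-\eta)}$ on $\mathcal B_j$, the level-$j$ term of $Q_n^*$ has RMSE at most $CL^2E_j(d_j^{-1/12})+C/n$.*

**Proposition 2** *Let $n\to\infty$ along any set of integers. Let $j=j(n)\asymp L$, and let $\nu=\nu(n)$ satisfy $n^c\le\nu\le H_j^{1/2}$. Suppose that $|g_l|\le C2^{-j\delta}$ on $\mathcal U_j$.*

*(a) If $\nu d_j^{1+p\gamma/12}\le C(R_j/\sigma_j)^p$, then eventually $(\mathcal R_n^*)^{1/2}\ge cL^{-7}\sigma_j^2\nu d_j$.*

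*(b) If $\nu d_j\le C(R_j/\sigma_j)^p$ and (PC) holds, then for every feasible estimator and every $\epsilon>0$, eventually $\mathcal R_n(\widetilde Q_n)^{1/2}\ge n^{-\epsilon}\sigma_j^2\nu d_j$.*

### Proof of Theorem 1

*The case $p=1$.* We use the modulus of continuity of a linear functional, as in Donoho (1994):

$$\omega_j=\sup\{|\Delta_jh(0)|:\ h\in B^s_{1,\infty}(M),\ \|h\star g\|_2\le n^{-1/2}\}.$$

By the Hahn–Banach theorem, there is $w_j\in\mathbb L^2$ with $\|w_j\|_2\le n^{1/2}\omega_j$ and

$$|\Delta_jh(0)-\langle w_j,h\star g\rangle|\le\omega_j\quad\text{for all }h\in B^s_{1,\infty}(M).$$

The ball is translation invariant. Hence $N_j^{-1/2}\int w_j(t-x/N_j)\,dY(t)$ estimates $\theta_j(x)$ with bias and standard deviation at most $N_j^{-1/2}\omega_j$.

With probability at least $1-n^{-2}$, all these errors at a level $j\le J$ are at most $\lambda_j=C(L/N_j)^{1/2}\omega_j$. Soft thresholding at $\lambda_j$ then gives $|\widehat\theta_j|\le|\theta_j|$ and $|\widehat\theta_j-\theta_j|\le2\lambda_j$ coordinatewise. Therefore

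$$\big|\|\widehat\theta_j\|_2^2-\|\theta_j\|_2^2\big|\le4\lambda_j\|\theta_j\|_1\le CL^{1/2}2^{-js}\omega_j.$$

Projecting onto $[0,R_j^2]$ and summing gives RMSE at most $CL^{3/2}\max_{j\le J}2^{-js}\omega_j+CL/n$.

Conversely, $u=c2^{-js}K_j$ lies in the ball for small $c$. For $h$ as in the definition of $\omega_j$, so do $f_\pm=(u\pm h)/2$. Their laws have Kullback divergence at most $1/2$, and

$$\|f_+\|_2^2-\|f_-\|_2^2=\langle u,h\rangle=c2^{-js}\Delta_jh(0).$$

Thus $(\mathcal R_n^*)^{1/2}\ge c2^{-js}\omega_j$. Together with (7), this proves the claim.

*The case $p\ge2$.* Use the real trigonometric basis. After division by $g_l$, the coefficients $b_i$ of $f$ are observed with independent Gaussian errors of variances $v_i=1/(n|g_l|^2)\in(0,\infty]$.

Let $I_j$ index the basis functions with $2^{j-1}\le|l|<2^j$, and let $I_0$ index the constant. On the ball, $\sum_{I_j}b_i^2\le C4^{-js}$. Put

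$$V_j=\Big(\sum_{I_j}v_i^2\Big)^{1/2},\qquad e_j=\min\big\{4^{-js},\ V_j+2^{-js}\max_{I_j}v_i^{1/2}\big\}.$$

Either zero or the unbiased quadratic estimator of $\sum_{I_j}b_i^2$ has RMSE at most $Ce_j$. By (7), it suffices to prove that $(\mathcal R_n^*)^{1/2}\ge ce_j$.

First, take a single nonzero coefficient, with values $c2^{-js}$ and $c2^{-js}+c\min(2^{-js},v_i^{1/2})$. This gives the lower bound $c\min(4^{-js},2^{-js}v_i^{1/2})$, which settles the case $V_j=\infty$.

If $V_j<\infty$, also take independent signs in

$$b_i=\pm c\,v_iV_j^{-1}\min(4^{-js},V_j)^{1/2},\qquad i\in I_j.$$

For small $c$, Khintchine's inequality puts this function in the ball with probability at least $0.9$. Its squared norm is $c^2\min(4^{-js},V_j)$. The chi-square divergence of the mixture from pure noise is

$$\prod_{I_j}\cosh(b_i^2/v_i)-1\le e^{c^4}-1.$$

This gives the remaining lower bound $c\min(4^{-js},V_j)$. ∎

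### Proof of Theorem 2

Since $R_j=\sigma_j$ when $2^{j(s_*+\delta)}=n^{1/2}$,

$$\max_j\min\{R_j^2,\sigma_jR_j\}\le C\max\{n^{-1/2},n^{-s_*/(s_*+\delta)}\}. \tag{8}$$

If $s_*<\gamma\delta$, then $R_j^p\sigma_j^{2-p}$ increases with $j$ and meets $R_j^2$ at $R_j=\sigma_j$. Hence (8) also bounds the second term of $E_j(1)$.

If $s_*\ge\gamma\delta$, then $R_j^p(2^{-j\eta/4}\sigma_j)^{2-p}$ is nonincreasing for every $\eta\ge0$. It has the same order as $\sigma_j^2N_j^{1/2}$ when

$$2^{j(\alpha_\eta+\delta+1/4)}\asymp n^{1/2},\quad\text{and there}\quad\sigma_j^2N_j^{1/2}\asymp n^{-\alpha_\eta/(\alpha_\eta+\delta+1/4)}. \tag{9}$$

Taking $\eta=0$, we get $\max_jE_j(1)\le Cn^{-r(0)/2}$ in both cases. Proposition 1(a) and Minkowski's inequality give the upper bound.

If $s\ge\delta+1/(2p)$, then $r(0)=1$ and (7) is the lower bound.

Now let $\delta'=\delta$. We need a lower bound for each entry in (6). The first is (7). For the second, compare zero with $c2^{-js_*}K_j/\|K_j\|_2$, where $2^{j(s_*+\delta)}\asymp n^{1/2}$. This function is in the ball, and the Kullback divergence is bounded.

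For the third, take any $\eta\in(0,1/6)$, the level in (9), and $\nu=H_j^{1/2}$. Then $\nu d_j\asymp N_j^{1/2}$ and $\nu d_j^{1+p\gamma/12}\asymp(R_j/\sigma_j)^p$. Proposition 2(a) gives

$$\mathcal R_n^*\ge cL^{-14}n^{-2\alpha_\eta/(\alpha_\eta+\delta+1/4)}. \tag{10}$$

Since $\eta$ can be arbitrarily small, the result follows. ∎

### Proof of Theorem 3

By assumption, the second entry in (6) can be omitted from both $r(\eta)$ and $r(0)$.

(i) We have $d_j^{-1/12}\le2^{-j\eta/4}$. Thus (8), (9) and Proposition 1 give the upper bound, the levels $j<j_0$ contributing $O(Ln^{-1/2})$ to the RMSE. The proof of (10) used only the bound on $g_l$ over $\mathcal U_j$, which holds under $(A_\eta)$. Together with (7), it gives the lower bound.

(ii) Choose $2^{j(\alpha_0+\delta+1/4)}\asymp n^{1/2}$ and $\nu=H_j^{1/2}$. Then $\nu d_j\asymp N_j^{1/2}\asymp(R_j/\sigma_j)^p$. Apply Proposition 2(b) and (7).

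(iii) Threshold $Z_j$ at $\kappa\sigma_jL^{1/2}$ for $j\le J$, and reconstruct with the tight frame. By the coordinatewise risk bound of Donoho and Johnstone (1994), the risk is at most

$$CL\sum_{j\le J}\min\{N_j\sigma_j^2,R_j^p\sigma_j^{2-p}\}+C/n\le CL^2n^{-2s/(2s+2\delta+1)}.$$

Indeed, the second entry of the minimum is nonincreasing, and the two entries meet at $2^{j(2s+2\delta+1)}\asymp n$.

At this level, give coefficients $\pm c\sigma_j$ to the real trigonometric functions with frequencies in $\mathcal U_j$. There are at least $c2^j$ of them. The whole hypercube lies in the ball, since $\|f\|_p\le\|f\|_2$. Assouad's lemma gives the lower bound $c2^j\sigma_j^2$. ∎

### Proof of Theorem 4

Part (i) follows from Theorems 1 and 2. For part (ii), we distinguish two cases.

*The case $s_*>\gamma\delta$.* Choose $0<\eta<\min(1/6,\delta-\delta')$ with $(1+\eta)\gamma\delta\le s_*$. Theorem 3 applies, and $r(0)<r(\eta)$ by (H).

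*The case $s_*\le\gamma\delta$.* Here $r:=r(0)=2s_*/(s_*+\delta)<1$. Let $r'$ be the value of $r(0)$ with $\delta'$ in place of $\delta$, so that $r<r'\le1$. Choose

$$0<\eta<\min\{1/12,\ \delta-\delta',\ (r'-r)/12\}.$$

Let $\mathcal J$ be the set of factorials that are at least $j_0$. Define $g_l=(1+|l|)^{-\delta}$ on $\bigcup_{j\in\mathcal J}\mathcal U_j$, and $g_l=(1+|l|)^{-\delta'}$ elsewhere. Let $\mathcal N$ consist of the integers

$$n=\big\lceil4^{j(s_*+\delta)}d_j^{4/p}\big\rceil,\qquad j\in\mathcal J.$$

For such $n$ and $j$, we have $(R_j/\sigma_j)^p\asymp d_j^2$. Also, $d_j\le H_j^{1/2}$ eventually, because $\eta<1/12$. Proposition 2(b) with $\nu=d_j$ shows that every feasible estimator has maximal RMSE at least $n^{-o(1)}\psi$, where

$$\psi=\sigma_j^2d_j^2\asymp R_j^2d_j^{2-4/p}\ge cn^{-r/2-6\eta}.$$

We now bound the minimax RMSE by applying Proposition 1 level by level.

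- Level $j$ contributes at most $CL^2\psi\,(d_j^{2/p-2}+d_j^{-p\gamma/12})+C/n$, by part (b).
- At the levels outside $\mathcal J$, part (a) applies with $\delta'$. Together they contribute at most $CL^2n^{-r'/2}$.
- The earlier levels in $\mathcal J$ are $o(L)$, and contribute at most $n^{-1/2+o(1)}$.
- The later levels in $\mathcal J$ eventually exceed $J$.

Since $1<p<2$ and $r'>r+12\eta$, the total is at most $n^{-c}\psi$. ∎

### Proof of Proposition 1

We drop the index $j$. If $R\le\sigma$, the zero estimator has error at most $R^2\le E(t)$. So assume that $R>\sigma$. Because of the projection onto $[0,R^2]$, it suffices to prove the error bounds with probability at least $1-Cn^{-2}$. We use two lemmas.

**Lemma 2** *Consider any of the three systems of candidates in Sect. 4. Let $Z=\theta+\zeta$, where $\zeta$ is centered Gaussian with covariance at most $\sigma^2I$ and coordinate variance $v$. Fix $\widetilde\theta$ and put $h=\theta-\widetilde\theta$. For large $\kappa$, with probability at least $1-Cn^{-2}$,*

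$$\big|T-\|\theta\|_2^2\big|\le CL\Big(\sigma\|\theta\|_2+\sigma^2+\min_{A\text{ model}}\big\{\|h_{A^c}\|_2^2+\sigma^2\operatorname{pen}(A)\big\}\Big).$$

*Proof.* Expanding (4) gives

$$T-\|\theta\|_2^2=2\langle\theta,\zeta\rangle+\max_A\Big\{-\|h_{A^c}\|_2^2-2\langle h_{A^c},\zeta\rangle+\sum_{x\in A}(\zeta(x)^2-v)-\kappa L\sigma^2\operatorname{pen}(A)\Big\}.$$

There are at most $N^{2k}$ candidates of weight $k$, and $N\le n^C$. Hence, for some constant $\kappa_0$, the sum of $n^{-\kappa_0w(A)}$ is at most one over the candidates, and at most $e$ over the models.

Lemma 1 of Laurent and Massart (2000), applied after diagonalization, gives

$$\mathbb P\Big(\Big|\sum_{x\in A}(\zeta(x)^2-v)\Big|>2\sigma^2\big(\sqrt{|A|y}+y\big)\Big)\le2e^{-y}.$$

Take $y=(\kappa_0+2)w(A)L$ for each candidate, and use Gaussian tail bounds for the linear terms. With probability at least $1-Cn^{-2}$, we have $|\langle\theta,\zeta\rangle|\le C\sigma\|\theta\|_2L^{1/2}$ and, for all models,

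$$\Big|\sum_{x\in A}(\zeta(x)^2-v)\Big|\le CL\sigma^2\operatorname{pen}(A),\qquad 2|\langle h_{A^c},\zeta\rangle|\le\|h_{A^c}\|_2^2+CL\sigma^2(w(A)+1).$$

For large $\kappa$, the expression in braces therefore lies between $-2\|h_{A^c}\|_2^2-CL\sigma^2(\operatorname{pen}(A)+1)$ and $CL\sigma^2$. ∎

**Lemma 3** *If $z\in\mathbb R^m$ and $\|\Gamma_mz\|_\infty\le2\lambda$, then*

$$\|z\|_2^2\le C\lambda^{2-p}\|z\|_p^p+8m^{-\gamma/2}\|z\|_p^2.$$

*Proof.* Let $z'=z1_{\{|z|>4\lambda\}}$. Polarizing (3) gives

$$\|z'\|_2^2=\langle z',z\rangle\le\langle z',\Gamma_mz\rangle+\tfrac14\|z\|_2^2+2m^{\gamma/2-1}\|z\|_1^2.$$

The first term on the right is at most $2\lambda\|z'\|_1\le\frac12\|z'\|_2^2$. Since $\|z\|_2^2=\|z'\|_2^2+\|z-z'\|_2^2$, we obtain

$$\|z\|_2^2\le2\|z-z'\|_2^2+8m^{\gamma/2-1}\|z\|_1^2.$$

Finally, $\|z-z'\|_2^2\le(4\lambda)^{2-p}\|z\|_p^p$ and $\|z\|_1^2\le m^{1-\gamma}\|z\|_p^2$. ∎

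*Part (a).* For the global rule, the minimum in Lemma 2 is at most $2\sigma^2N^{1/2}$. For the term-by-term rule, it equals $\sum_x\min(\theta(x)^2,2\sigma^2)\le CR^p\sigma^{2-p}$. This proves (a).

*Part (b).* By (3), $\Gamma_m$ has operator norm at most $3m^{1/2}$. It is positive semidefinite with unit diagonal, so each of its rows has squared norm at most $3m^{1/2}$.

Only frequencies in $\mathcal B_j$ enter $\Gamma Z^-$ and $\Gamma'Z^-$. Each of their coordinates therefore has variance at most

$$C\sigma^22^{-2j\eta}d^{1/2}\le C\sigma^2d^{-1/6}.$$

Thus $\theta$ satisfies (5) with probability at least $1-n^{-2}$. On this event, $h=\theta-\widetilde\theta$ has $\|h\|_p\le2R$, and Lemma 3 applies to every row and every column of $h$.

Condition on $Z^-$. To use Lemma 2, we construct a good model block by block. Let $\rho$ be the $\ell_p$ norm of $h$ on a block, and put

$$u=(\rho/\sigma)^pd^{-p\gamma/12},\qquad\text{so that}\qquad\rho^2=\sigma^2u^{1+\gamma}d^{\gamma/6}.$$

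If $u=0$, select nothing. If $u\ge d$, select the whole block, at cost at most $3\sigma^2u$.

Otherwise, put $k=\lfloor u^{2/3}\rfloor$. Select the intersection of the $k$ rows and the $k$ columns with the largest $\ell_p$ norms. Its penalty is at most $2u$. Each discarded row or column $z$ satisfies $\|z\|_p^p\le\rho^p/(k+1)$, so

$$\sum_{\text{discarded }z}\|z\|_p^2\le2\rho^2(k+1)^{-\gamma}\le2\rho^2u^{-2\gamma/3}.$$

By Lemma 3, the squared norm of the unselected part of the block is at most

$$C\lambda^{2-p}\rho^p+Cd^{-\gamma/2}\rho^2u^{-2\gamma/3}\le CL\sigma^2u+C\sigma^2u\,(u/d)^{\gamma/3}\le CL\sigma^2u.$$

Now $\sigma^2u=\rho^p(d^{-1/12}\sigma)^{2-p}$, and the sum of $\rho^p$ over the blocks is at most $(2R)^p$. The minimum in Lemma 2 is therefore at most $CLR^p(d^{-1/12}\sigma)^{2-p}$. This proves (b). ∎

### Proof of Proposition 2

Again we drop the index $j$. Note that $\log d\asymp L$, so $n$, $N$ and $H$ are all at most $d^C$.

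*An embedding.* Fix a smooth even function $\chi_*:\mathbb R\to[0,1]$, supported on $1\le|u|\le3/2$ and equal to one on $[1.1,1.4]$. For $X\in\mathbb R^N$, put $\widehat X(l)=N^{-1/2}\sum_xX(x)e^{-2\pi ilx/N}$ and

$$f_X(t)=c_0\sigma\sum_{l\in\mathcal U_j}\chi_*(2^{-j}l)\widehat X(l)e^{2\pi ilt}.$$

For small $c_0$, the map $SX=n^{1/2}f_X\star g$ is a contraction from $\mathbb R^N$ to $\mathbb L^2$. Suppose that we observe $V=X+\xi$, with $\xi$ standard Gaussian. With an independent white noise $\dot W'$, the process

$$n^{-1/2}\big(SV+(I-SS^*)^{1/2}\dot W'\big) \tag{11}$$

has exactly the law of the observation (1) with $f=f_X$.

*A family of priors.* Declare each block *active* independently with probability $\nu_0/H$. In an active block, choose $k$ rows and $k'$ columns uniformly. Each entry in their intersection independently equals $+a$ or $-a$ with probability $q/2$ each, and zero otherwise. All other entries of $X$ vanish. Put $e_0=a^2qkk'$.

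**Lemma 4** *Suppose that $\nu_0\to\infty$, $qkk'\ge1$ and*

$$\nu_0L^6e_0^{p/2}\big(qkk'+\max(k,k')\sqrt d+d\big)^{p\gamma/2}=o\big((R/\sigma)^p\big). \tag{12}$$

*Then, with probability tending to one, $f_X\in B^s_{p,\infty}(M)$ and $\|f_X\|_2^2\ge c\sigma^2\nu_0e_0$.*

*Proof.* Let $\Pi$ project every column onto the frequencies $\Lambda_d$, and let $\Pi'$ project every row onto $\Lambda_{d+1}$. Put $P=(I-\Pi)(I-\Pi')$. Then

$$f_X(t)=c_0\sigma N^{-1/2}\sum_x(PX)(x)K_*(t-x/N),\qquad K_*(t)=\sum_l\chi_*(2^{-j}l)e^{2\pi ilt}.$$

We have $|K_*(t)|\le CN(1+N|t|)^{-2}$ for $|t|\le1/2$. Interpolating between $p=1$ and $p=\infty$ gives

$$\|f_X\|_p\le C\sigma N^{1/2-1/p}\|PX\|_p.$$

Only the level $j$ of $f_X$ is nonzero. Hence $f_X$ is in the ball whenever $\|PX\|_p\le cR/\sigma$.

Let $X_b$ be the restriction of $X$ to an active block, and put $\varrho=Cd^{-\gamma/2}L^3$. The orthogonal projections $\Pi$, $\Pi'$ and $\Pi\Pi'$ preserve the blocks. Their diagonal entries are at most $\varrho$, $\varrho$ and $\varrho^2$. Since the signs are independent, the expected squared norms of $\Pi X_b$, $\Pi'X_b$ and $\Pi\Pi'X_b$ are at most $\varrho e_0$, $\varrho e_0$ and $\varrho^2e_0$.

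The supports of these three vectors have at most $dk'$, $(d+1)k$ and $d(d+1)$ points. Using Hölder's and Jensen's inequalities, with $1-p/2=p\gamma/2$, we find

$$\mathbb E\|PX_b\|_p^p\le Ce_0^{p/2}\Big\{(qkk')^{p\gamma/2}+\big(d\max(k,k')\big)^{p\gamma/2}\varrho^{p/2}+d^{p\gamma}\varrho^p\Big\}.$$

So $\mathbb E\|PX\|_p^p$ is at most a constant times the left side of (12). Markov's inequality proves the first assertion.

Next, $\|f_X\|_2^2=c_0^2\sigma^2\langle X,GX\rangle$, where $G$ is circulant and $0\le G\le I$. Its diagonal entries are at least $c$, because $\mathcal B$ has density zero. Given a support of $X$ with $m$ points, $\langle X,GX\rangle$ has mean at least $ca^2m$ and variance at most $2a^4m$.

By binomial concentration, $m\ge\nu_0qkk'/4$ with probability tending to one. Chebyshev's inequality proves the second assertion. ∎

Write $P_0$ for the standard Gaussian law on one block, $P_1$ for the law of $V$ on an active block, and $P_t=(1-t)P_0+tP_1$. Under the prior, $V$ has law $P_{\nu_0/H}^{\otimes H}$.

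*Part (a).* Take

$$\nu_0=\nu L^{-7},\qquad k=k'=\lceil d^{2/3}\rceil,\qquad q=a^2=\sqrt d/k.$$

Then $e_0=d$. The left side of (12) is at most $C\nu L^{-1}d^{1+p\gamma/12}$, so Lemma 4 applies.

Let $U$ and $U'$ be the numbers of common rows and common columns of two independent active patterns. Since $q^2a^4=d^2/k^4\le1/k$,

$$1+\chi^2(P_1,P_0)=\mathbb E\big(1+q^2(\cosh(a^2)-1)\big)^{UU'}\le\mathbb Ee^{UU'/k}.$$

The variables $U,U'$ are independent and hypergeometric. Comparison with the binomial law bounds each moment generating function by $\exp(2tk^2/d)$ for $0\le t\le1$. Applying this first with $t=U'/k$, and then with $t=2k/d$, gives

$$1+\chi^2(P_1,P_0)\le\exp(4k^3/d^2)\le C.$$

Consequently,

$$\chi^2\big(P_{\nu_0/H}^{\otimes H},P_0^{\otimes H}\big)\le\exp(C\nu_0^2/H)-1\longrightarrow0.$$

By (11), the prior is asymptotically indistinguishable from $f=0$ in model (1). Lemma 4 now gives (a).

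*Part (b).* Suppose that a feasible estimator violates the bound for infinitely many $n$. We work along those $n$. Choose $\beta\in(0,1/2)$ so small that $d^{4\beta}\le n^\epsilon$ and $\nu d^{-\beta}\to\infty$. Put

$$\tau=1/\log d,\qquad a=\tau^2,\qquad q=1,\qquad\nu_0=\nu d^{-\beta},\qquad k_0=\lfloor(2d+1)^{1/2-\beta}\rfloor.$$

Call a pair $(k,k')$ *admissible* if $k+k'=k_0$ and $\min(k,k')\ge k_0/3$.

The difficulty is that $H$ may be an arbitrarily large power of $d$. A test on $H$ blocks then has only a tiny advantage on a single block. Steps 2 and 3 extract this advantage and amplify it. Amplification of small advantages for planted clique is due to Hirahara and Shimizu (2024) and Nagda and Raghavendra (2025), who use symmetry and resampling. We give a direct Gaussian argument in the same spirit.

*Step 1: a test on $H$ blocks.* For admissible pairs, $k,k'\le\sqrt d$ and $e_0\le d$. The left side of (12) is thus at most $C\nu L^6d^{1-\beta}$. By Lemma 4, with probability tending to one uniformly over these pairs, $f_X$ is in the ball and

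$$\|f_X\|_2^2\ge\psi:=c\sigma^2\nu d^{1-3\beta}L^{-4}.$$

The estimator has maximal RMSE $o(\psi)$. Apply it to (11), and let $\Phi(V)$ be the indicator that its output exceeds $\psi/2$. Eventually, for every admissible pair,

$$\mathbb E_{P_0^{\otimes H}}\Phi\le\tfrac14,\qquad\mathbb E_{P_{\nu_0/H}^{\otimes H}}\Phi\ge\tfrac34.$$

*Step 2: a test on one block.* Fix an admissible pair. Let $\Phi_b(z)$ be the probability that $\Phi=1$ when block $b$ equals $z$ and the other blocks are drawn independently from $P_t$. By the mean value theorem, there is $t\in[0,\nu_0/H]$ such that

$$\sum_b\big(\mathbb E_{P_1}\Phi_b-\mathbb E_{P_0}\Phi_b\big)=\frac{\partial}{\partial t}\mathbb E_{P_t^{\otimes H}}\Phi\ge\frac H{2\nu_0}\ge\tfrac12d^\beta H^{1/2}.$$

The blocks are independent, so Bessel's inequality gives $\sum_b\operatorname{Var}_{P_t}\Phi_b\le1/4$. Since $P_0\le2P_t$, we also have $\sum_b\operatorname{Var}_{P_0}\Phi_b\le1/2$. Therefore

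$$F_0(z)=H^{-1}\sum_b\big|\Phi_b(z)-\mathbb E_{P_0}\Phi_b\big|$$

satisfies

$$\mathbb E_{P_0}F_0\le H^{-1/2},\qquad\mathbb E_{P_1}F_0\ge\tfrac12d^\beta H^{-1/2}.$$

The numbers $t$ and $\mathbb E_{P_0}\Phi_b$ can be stored in a circuit. On input $z$, choose $b$ uniformly and estimate $\Phi_b(z)$ by the mean of $H^2$ independent runs. Accept with probability equal to the distance between this mean and $\mathbb E_{P_0}\Phi_b$. The overall acceptance probability is within $1/H$ of $F_0(z)$.

Precede this procedure with uniform permutations of the rows and columns of $z$, and independent sign changes of its entries. Let $F(z)\in[0,1]$ be the resulting acceptance probability.

These symmetries preserve $P_0$ and act transitively on the active patterns. Hence, for large $d$ and for *every* active pattern $X$ of size $k\times k'$,

$$\mathbb EF(\xi)\le2H^{-1/2},\qquad\mathbb EF(X+\xi)\ge\tfrac13d^\beta H^{-1/2}. \tag{13}$$

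*Step 3: amplification.* With $\xi'$ standard Gaussian, define

$$\overline F(z)=\mathbb EF\big(z+\sqrt{1-\tau^2}\,\xi'\big).$$

For fixed $X$, the function $\xi\mapsto\overline F(X+\tau\xi)$ is the Ornstein–Uhlenbeck transform of $F(X+\cdot)$ with correlation $\tau$. Its mean is $\mu=\mathbb EF(X+\xi)$. For $u\ge2$, the hypercontractive inequality of Nelson (1973) and the bound $0\le F\le1$ give

$$\|\overline F(X+\tau\xi)\|_{\mathbb L^u}\le\|F(X+\xi)\|_{\mathbb L^{1+(u-1)\tau^2}}\le\mu^{1/(1+(u-1)\tau^2)}. \tag{14}$$

For fixed $u$ and $d^{-C}\le\mu\le1$, the last expression is $(1+o(1))\mu$, because $\tau^2\log d\to0$.

For an active pattern, take $u=2$. The variance is then $o(\mu^2)$, so (13) gives

$$\mathbb P\big(\overline F(X+\tau\xi)\ge\tfrac16d^\beta H^{-1/2}\big)\longrightarrow1, \tag{15}$$

uniformly over patterns and admissible pairs.

For $X=0$, take $u=\lceil1/\beta\rceil$. By (13) and (14), the $\mathbb L^u$ norm is eventually at most $3H^{-1/2}$. Markov's inequality gives

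$$\mathbb P\big(\overline F(\tau\xi)\ge\tfrac1{12}d^\beta H^{-1/2}\big)\le C/d. \tag{16}$$

Given $z$, estimate $\overline F(z)$ by $dH$ simulations, for each admissible pair. Each estimate is accurate to $H^{-1/2}$ with probability at least $1-1/d$. Declare a pattern present if some estimate exceeds $\frac18d^\beta H^{-1/2}$.

There are at most $\sqrt d$ admissible pairs. By (15) and (16), this test distinguishes $\tau\xi$ from $X+\tau\xi$ with errors tending to zero, uniformly over the patterns of admissible size.

*Step 4: reduction from a graph.* We use a variant of the Gaussianization of Ma and Wu (2015). Given a graph on $2d+1$ vertices, take the $d\times(d+1)$ array of edge indicators between the first $d$ vertices and the others. Let $\varphi$ be the standard Gaussian density, and put

$$\omega(x)=\big(e^{\tau x-\tau^2/2}-1\big)1_{\{|x-\tau/2|\le1/(2\tau)\}}.$$

Then $|\omega|<1$. Also $\int\omega\varphi=0$, because $\omega\varphi$ is odd about $\tau/2$. Independently replace each edge by a sample from the density $\varphi(1+\omega)$, and each non-edge by a sample from $\varphi(1-\omega)$.

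A fair edge indicator becomes exactly $\mathcal N(0,1)$. A clique edge becomes $\mathcal N(\tau,1)$, up to total variation error $e^{-c\log^2d}$. Multiply the array by $\tau$.

Without a clique, the result has the law of $\tau\xi$. Given a planted clique of size $k_0$, it is within total variation $o(1)$ of $X+\tau\xi$, where $X$ equals $a=\tau^2$ on a submatrix and zero elsewhere. The sides of this submatrix are admissible with probability tending to one. Step 3 therefore detects the clique with errors tending to zero.

*Step 5: finite precision.* The procedure calls the estimator $d^{O(1)}$ times. To simulate the inputs $\int u_i\,dY$ from (11), it applies fixed matrices of polynomial size, with bounded entries, to $V$ and to fresh Gaussian variables. These matrices can be stored in the circuit.

In each call, conditionally on $z$ and on the discrete random choices, $V$ is Gaussian with covariance at least $(1-\tau^2)I$. Every number passed to the estimator is then conditionally Gaussian with variance at least $1/(2n)$. Its density is thus at most $n^{1/2}$.

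Carry out all sampling and arithmetic with $n^{A+2}$ binary digits, where $A$ is the constant of Sect. 3.2. By the density bound, the truncated inputs and the discrete choices agree with those of the ideal procedure, except with probability $o(1)$.

We obtain randomized circuits of size $d^{O(1)}$ whose errors tend to zero along infinitely many graph sizes $2d+1$. This contradicts (PC) and proves (b). ∎
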